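# Static routing can be optimal for demand polytopes that no short list of scenarios approximates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frangioni, Pascali and Scutellà asked whether static and dynamic routing can have the same optimal cost for a demand polytope with superpolynomially many dominant vectors. We give a strong positive answer for splittable routing. For every $\varepsilon\in(0,1)$ and infinitely many $k$, there is a multi-source polytope with $k$ commodities and $O(k)$ linear constraints for which the two routing models have equal cost on every directed or undirected network. Yet, on one planar network, any cost-independent list of traffic matrices that approximates this cost within a factor $2-\varepsilon$ has $2^{\Omega_\varepsilon(k)}$ members, even if the matrices may lie outside the polytope. For directed networks we prove two complementary results. With a single source, the two models agree on all networks only if the dominant extreme demands have disjoint supports. In general, deciding whether they agree on all networks is co$\mathcal{NP}$-hard.

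**Keywords**: *Robust Optimization, Network Design, Static Routing, Domination, Scenario Reduction.*

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a network with non-negative unit capacity costs $c$, and let $\mathcal D$ be a polytope of demand vectors for $k$ origin-destination pairs. Robust network design (RND) asks for the cheapest capacities under which each vector of $\mathcal D$ can be routed. Under *dynamic* routing the flows may be recomputed for each vector. Under *static* routing each commodity receives one unit flow, which is scaled by its demand. All flows in this paper are splittable.

The static problem is polynomially solvable whenever one can separate over $\mathcal D$ [5]. The dynamic problem is co$\mathcal{NP}$-hard already for the single-source Hose model [7], and in general it has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$ [1]. The worst ratio between the two optima is $\Theta(\log|\mathcal V|)$ in undirected networks [12] and $\Theta(\sqrt k)$ in directed ones [2].

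Much less is known about polytopes for which the ratio is always one. Frangioni, Pascali and Scutellà [8] proved equality for the single-source Hose model in two cases: when the source bound is at most every receiver bound, and when it is at least their sum. They later extended this to all polytopes whose dominant extreme demands have disjoint supports [9], which is the closest earlier result. Poss and Raack [14] gave related conditions for the intermediate model of affine routing.

The proofs in [8, 9] use domination [13] to replace $\mathcal D$ by at most $k$ scenarios. Such a replacement already makes the dynamic problem a small linear program. The concluding section of [8] therefore lists two sufficient conditions for tractability, namely few dominant vectors and equality of the two optima, and asks whether the second can hold without the first.

Counting dominant vectors does not fully capture this question. As Section 7 shows, exponentially many mutually non-dominated vectors may be implied jointly by a few of them. We consider instead whether equality can hold when *no* short list of scenarios can replace $\mathcal D$. The list may contain arbitrary traffic matrices and may depend on the network, though not on the costs. As in scenario reduction for robust optimization [11], it need only approximate the optimum.

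We construct polytopes with $O(k)$ constraints for which static routing is optimal on every network, while approximation within $2-\varepsilon$ requires $2^{\Omega_\varepsilon(k)}$ scenarios (Theorem 2). The exponent is optimal up to a constant factor, since these polytopes have $2^{O(k)}$ vertices. The factor $2$ is also optimal for them. The construction makes exponentially many cuts relevant, but ensures that in any feasible network all cuts of small capacity split the main terminals in the same way. Static routing can then adapt to that one split.

Several ingredients are borrowed from other areas. Our terminals are indexed as in the long code [4]. We use low-density parity-check codes [10], distance amplification in the spirit of [3], and polynomial secret sharing [15]. The lower bound uses Chang's lemma [6], whose short proof we include.

Section 2 fixes the definitions and Section 3 builds the polytope. Sections 4 and 5 prove its two properties. Section 6 treats a single source and the recognition problem, and Section 7 gives the example mentioned above.

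## 2 Exact polytopes and scenario lists

A demand polytope is defined on a fixed set of terminals. A *network for $\mathcal D$* contains these terminals, possibly other nodes, and a path for every commodity.

A capacity vector $x\ge0$ *supports* a set of demands if each of them can be routed within $x$. The demands supported by $x$ form a convex set that is closed under decreasing coordinates. We say that $x$ supports $\mathcal D$ *statically* if there are unit flows $y^\pi$, one per commodity $\pi$, with
$$\sum_\pi d_\pi y^\pi\le x\qquad\text{for all } d\in\mathcal D. \tag{1}$$
In an undirected network the two directions of an edge share its capacity. We write $OPT_{dyn}(\mathcal D,c)$ and $OPT_{stat}(\mathcal D,c)$ for the two minimum costs. A vector $d$ *dominates* $d'$ if every capacity vector supporting $d$ supports $d'$.

**Definition 1** *$\mathcal D$ is* exact *on $\mathcal G$ if every capacity vector that supports $\mathcal D$ supports it statically.*

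Exactness is equivalent to $OPT_{dyn}(\mathcal D,c)=OPT_{stat}(\mathcal D,c)$ for all $c\ge0$. Indeed, the statically supporting vectors form a non-empty polyhedron closed under increasing coordinates, so any point outside it is separated from it by some $c\ge0$.

**Definition 2** *A finite set $\mathcal R$ of non-negative traffic matrices on the nodes of $\mathcal G$ is an* $\alpha$-list *for $\mathcal D$ on $\mathcal G$ if*
$$OPT_{dyn}(\mathcal R,c)\le OPT_{dyn}(\mathcal D,c)\le\alpha\,OPT_{dyn}(\mathcal R,c)\qquad\text{for all }c\in\{0,1\}^{\mathcal A}.$$

Requiring this only for $0/1$ costs strengthens our lower bound. If each vertex of $\mathcal D$ is dominated by a convex combination of a finite set $\mathcal R\subseteq\mathcal D$, then $\mathcal R$ is a $1$-list. Hence a lower bound on lists also bounds the number of dominant vectors.

Our static routings come from the following weighted combination of the arguments in [8] and [9].

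**Lemma 1** *Let $d^1,\dots,d^p$ have pairwise disjoint supports, and let $\mathcal P$ be a polytope of demands on a set $\mathcal K_0$ of commodities disjoint from these supports. Suppose that $x$ supports each $d^h$, and that each $\pi\in\mathcal K_0$ has maximum flow value $\lambda_\pi>0$ under $x$. If*
$$\sum_{\pi\in\mathcal K_0}d_\pi/\lambda_\pi\le1\qquad\text{for all }d\in\mathcal P, \tag{2}$$
*then $x$ supports $conv(\{d^1,\dots,d^p\}\cup\mathcal P)$ statically.*

**Proof.** For the commodities in the support of $d^h$, take the unit flows of a feasible routing of $d^h$. For $\pi\in\mathcal K_0$, take a maximum flow divided by $\lambda_\pi$, so that $y^\pi\le x/\lambda_\pi$. The inequality in (1) then holds for each $d^h$, and on $\mathcal P$ by (2). It is linear in $d$, so it holds on the convex hull. ∎

For $X\subseteq\mathcal V$, let $x[X]$ be the capacity of the arcs entering $X$, and let $d[X]$ be the total demand from outside $X$ into $X$. In undirected networks, $x[X]$ is the capacity of the cut and $d[X]$ counts both directions. In either case $x[\cdot]$ is submodular, and $x[X]\ge d[X]$ whenever $x$ supports $d$.

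## 3 The polytope $\mathcal D^*$

### 3.1 Encoding constraints by cuts

A *constraint system* has finitely many variables over a finite alphabet of size $q\ge2$, and a family of *scopes*. A scope is a set of at most three variables and carries one constraint on their values. Constraints with the same scope are merged. Every single variable is a scope, possibly with a trivial constraint. Let $\Omega$ be the set of all assignments and $C\subseteq\Omega$ the set of solutions.

For a scope $U$, a *$U$-atom* is the set of all assignments with given values on $U$, and a *$U$-event* is a union of $U$-atoms. Let $\mathcal E$ be the family of subsets of $\Omega$ that are $U$-events for some $U$. Each member of $\mathcal E$ is a terminal. Two of them are $U$-events for every $U$:
$$s=\emptyset,\qquad t=\Omega .$$

A *test* is a quadruple $T=(A,B,A',B')$ of $U$-events, for some scope $U$, such that $A\ne B$, $A'\ne B'$, and no assignment satisfying the constraint of $U$ lies in both symmetric differences $A\triangle B$ and $A'\triangle B'$.

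Each test has two private terminals $p,p'$, its *relays*. Its demand $d^T$ is one unit on each of
$$(A,p),\quad(p,B),\quad(A',p'),\quad(p',B').$$
Because of the relays, these demands have pairwise disjoint supports. Each scope yields at most $2^{4q^3}$ tests.

For $z\in C$ put $S_z=\{E\in\mathcal E: z\in E\}$. Extend $S_z$ to a set $X_z$ of terminals by including each relay $p$ exactly when $z\in B$, and each relay $p'$ exactly when $z\in B'$. Then $X_z$ never separates $p$ from $B$, and it separates $A$ from $p$ only if $z\in A\triangle B$. The same holds for $p'$. Therefore, in both the directed and the undirected convention,
$$d^T[X_z]\le1\qquad\text{for every test }T\text{ and every }z\in C. \tag{3}$$

Given a network and capacities $x$, call a node set $X$ *light* if $s\notin X$, $X\cap\mathcal E\ne\emptyset$ and $x[X]<2$.

**Lemma 2** *Suppose that $x$ supports every $d^T$ in a directed or undirected network. If light sets exist, then there is a single $z\in C$ such that every light set $X$ satisfies $X\cap\mathcal E=S_z$ and $x[X]\ge1$.*

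**Proof.** Let $X$ be light. No test has $A,A'\notin X$ and $B,B'\in X$, because its demand would send two units into $X$ wherever the relays lie.

Fix a scope $U$. Call a $U$-atom *pivotal* if it equals $A\triangle B$ for some $U$-events $A\notin X$ and $B\in X$. Two distinct pivotal atoms would give a test of the excluded kind. So would a pivotal atom that violates the constraint of $U$, by using its pair $(A,B)$ twice. Adding or removing a non-pivotal atom does not change whether a $U$-event belongs to $X$. Since $s\notin X$, there are two possibilities:

- no $U$-event belongs to $X$;
- there is an atom $\omega_U$ satisfying the constraint of $U$ such that a $U$-event belongs to $X$ exactly when it contains $\omega_U$.

Since $X$ meets $\mathcal E$, the second possibility holds for some scope. Then $t\in X$, so it holds for all scopes.

The atoms selected by the singleton scopes define an assignment $z$. If $i\in U$, the event "variable $i$ equals $z_i$" is a $U$-event in $X$, so it contains $\omega_U$. Thus $z\in\omega_U$ for every $U$. It follows that $z\in C$ and $X\cap\mathcal E=S_z$.

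If $E$ is an atom of a singleton scope, then $(s,E,s,\Omega\setminus E)$ is a test. One of $E$ and $\Omega\setminus E$ lies in $X$, so $x[X]\ge1$.

Finally, suppose that light sets $X,X'$ give solutions $z\ne z'$. Then $S_z\ne S_{z'}$. Every set of the form $S_{z''}$ has $|\mathcal E|/2$ elements, because $\mathcal E$ is closed under complements. Hence neither $S_z\cap S_{z'}$ nor $S_z\cup S_{z'}$ has this form, and neither $X\cap X'$ nor $X\cup X'$ is light. Both contain $t$ and avoid $s$, so
$$4\le x[X\cap X']+x[X\cup X']\le x[X]+x[X']<4,$$
a contradiction. ∎

### 3.2 Two codes

Let $\mathbb F$ be the field with $q$ elements, where $q\ge2^{29}$ is a fixed power of two. Constants in asymptotic notation may depend on $q$. A linear equation is *short* if it involves at most three variables.

We use the existence of good low-density parity-check codes [10]: for some absolute constant $\delta>0$ and infinitely many $\ell$, there is a binary linear code of length $\ell$, dimension $\Theta(\ell)$ and minimum distance at least $\delta\ell$, defined by at most $\ell$ parity checks of bounded size.

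**Lemma 3** *For infinitely many $m$ there are an $m$-dimensional space $C_1\subseteq\mathbb F^I$ and a set $I^\circ\subseteq I$ of $n=q^3m$ coordinates such that:*

1. *$|I|=O(m)$, and $C_1$ is defined by $O(m)$ short equations;*
2. *every non-zero word of $C_1$ has at most $3n/q$ zeros in $I^\circ$.*

**Proof.** Take a binary code as above, of dimension $m$, and read its checks over $\mathbb F$. The dimension is unchanged. Expanding a word in a basis of $\mathbb F$ over $\mathbb F_2$ shows that the distance is still at least $\delta\ell$.

Choose a constant $L$ with $(1-\delta)^L\le1/q$. Append $n$ new coordinates, which form $I^\circ$. Each is a linear combination of $L$ original coordinates, with all positions and coefficients chosen independently and uniformly.

For a fixed non-zero word, each new coordinate vanishes with probability at most $(1-\delta)^L+1/q\le2/q$. By Hoeffding's inequality, more than $3n/q$ of them vanish with probability at most $e^{-2n/q^2}=e^{-2qm}<q^{-m}$. A union bound gives a choice satisfying 2.

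There are $O(m)$ equations of bounded size. Adding their partial sums as further coordinates replaces them by short equations without changing the dimension. ∎

**Lemma 4** *There are a space $C_2\subseteq\mathbb F^J$ defined by short equations, a set $J^\circ\subseteq J$ of $q$ coordinates, and a linear form $\sigma:C_2\to\mathbb F$, all depending only on $q$, such that:*

1. *distinct words of $C_2$ agree on at most $12$ coordinates of $J^\circ$;*
2. *for any set of at most six coordinates of $J$, some $u\in C_2$ vanishes on them and has $\sigma(u)=1$.*

**Proof.** Encode each polynomial $f=\sum_{l=0}^{12}f_lY^l$ by its coefficients and by the partial sums $\sum_{l\le h}f_la^l$, for $a\in\mathbb F$ and $0\le h\le12$. The recurrences for the partial sums are short equations, and they define a $13$-dimensional space $C_2$ with $|J|\le26q$. Let $J^\circ$ consist of the complete sums $f(a)$. This gives 1.

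At most $(26q)^6q^6<q^{13}$ linear forms on $C_2$ are combinations of at most six coordinates. Let $\sigma$ be any other form. It cannot vanish on the common kernel of six coordinates, which gives 2. ∎

Let $C$ be the space of matrices $z\in\mathbb F^{I\times J}$ whose columns lie in $C_1$ and whose rows $z_i$ lie in $C_2$. It is the solution set of a constraint system with $O(m)$ scopes, whose variables are the matrix entries.

The *type* of $z\in C$ is the vector $(\sigma(z_i))_{i\in I}$. It is a linear combination of the columns of $z$, so it belongs to $C_1$. Let $C_0$ be the subspace of matrices of type zero. For $\tau\in C_1$ and $u\in C_2$, the matrix $\tau\otimes u=(\tau_iu_j)$ belongs to $C$ and has type $\sigma(u)\tau$.

### 3.3 The demands

Apply Section 3.1 to this constraint system, and put
$$\rho=\frac{15}{q},\qquad\beta=\frac{2}{1+\rho}.$$
Then $1<\beta<2$ and $\beta\rho\le1$.

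Let $E_{ija}$ be the event that entry $(i,j)$ equals $a$. Let $\mathcal K_0$ consist of the commodities $(s,E_{ija})$ with $i\in I^\circ$, $j\in J^\circ$ and $a\in\mathbb F$. They are distinct, and no test uses them.

Consider any family $\mathbf u=(u^i)_{i\in I^\circ}$ of words of $\ker\sigma$. No consistency between different $i$ is required. Let $d^{\mathbf u}$ place demand $\beta/(nq)$ on each of the $nq$ commodities $(s,E_{ija})\in\mathcal K_0$ with $a=u^i_j$. Define
$$\mathcal P=conv\{d^{\mathbf u}\},\qquad\mathcal D^*=conv\big(\{d^T:T\text{ a test}\}\cup\mathcal P\big).$$

**Lemma 5** *$\mathcal D^*$ has $k=\Theta(m)$ commodities and is described by $O(k)$ linear constraints in the demand variables alone.*

**Proof.** There are $O(m)$ tests, and $|\mathcal K_0|=nq^2$.

For $u\in\ker\sigma$, let $e(u)\in\{0,1\}^{J^\circ\times\mathbb F}$ indicate the pairs $(j,u_j)$. These vectors generate a polyhedral cone $\Gamma$ that depends only on $q$. Call the $q^2$ demands of $\mathcal K_0$ with a fixed index $i$ a *block*. The words $u^i$ are chosen independently, so $\mathcal P$ consists of the vectors whose blocks all lie in $\Gamma$ and have sum $\beta/n$. Hence $d\in\mathcal D^*$ exactly when:

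- the four demands of each test $T$ have a common value $\psi_T\ge0$;
- all blocks lie in $\Gamma$ and have a common sum $\psi_0$;
- $n\psi_0/\beta+\sum_T\psi_T=1$.

These are $O(k)$ constraints, and each $\psi$ is a linear expression in $d$. ∎

**Lemma 6** *If $z\in C_0$, then some $d\in\mathcal P$ sends its entire demand $\beta$ to terminals of $S_z$. If $z\in C\setminus C_0$, then every $d\in\mathcal P$ sends at most $\beta\rho$ to terminals of $S_z$.*

**Proof.** The amount that $d^{\mathbf u}$ sends to $S_z$ is $\beta$ times the fraction of pairs $(i,j)\in I^\circ\times J^\circ$ with $u^i_j=z_{ij}$. If $z\in C_0$, take $u^i=z_i$.

Otherwise, by Lemma 3, at most a fraction $3/q$ of the rows in $I^\circ$ have $\sigma(z_i)=0$. Every other row differs from $u^i$, so by Lemma 4 it agrees with $u^i$ on at most a fraction $12/q$ of $J^\circ$. The total fraction is at most $\rho$, and the bound extends to $\mathcal P$ by convexity. ∎

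## 4 Static and dynamic routing for $\mathcal D^*$

**Theorem 1** *$\mathcal D^*$ is exact on every directed or undirected network.*

**Proof.** Let $x$ support $\mathcal D^*$. By Lemma 1 it suffices to verify (2). For $(s,E)\in\mathcal K_0$, the value $\lambda_{(s,E)}$ is the minimum of $x[X]$ over the sets $X$ that contain $E$ and avoid $s$. Each such set is light or has capacity at least $2$. Every $d\in\mathcal P$ has total demand $\beta$. By Lemma 2 there are three cases.

*There is no light set.* Then $\lambda_\pi\ge2>\beta$ for all $\pi\in\mathcal K_0$, and (2) holds.

*The light sets meet $\mathcal E$ in $S_z$, with $z\in C_0$.* By Lemma 6, some demand in $\mathcal P$ sends $\beta$ units into every light set. Since $x$ supports this demand, $\lambda_\pi\ge\beta$ for all $\pi\in\mathcal K_0$, and (2) holds.

*The light sets meet $\mathcal E$ in $S_z$, with $z\in C\setminus C_0$.* Then $\lambda_{(s,E)}\ge1$ for $E\in S_z$, and $\lambda_{(s,E)}\ge2$ otherwise. Let $d\in\mathcal P$ send the amount $b$ to $S_z$. Lemma 6 gives $b\le\beta\rho$, so
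$$\sum_{\pi\in\mathcal K_0}\frac{d_\pi}{\lambda_\pi}\le b+\frac{\beta-b}{2}\le\frac{\beta(1+\rho)}{2}=1 .$$
Thus (2) holds in this case too. ∎

## 5 Scenario lists for $\mathcal D^*$

By (3) and Lemma 6, the polytope requires capacity $\beta$ across $X_z$ when $z\in C_0$, and at most $1$ when $z\in C\setminus C_0$. The next lemma shows that a single traffic matrix respecting the second bound can exceed $1$ by a fixed margin on only an exponentially small part of $C_0$.

**Lemma 7** *Let $Q=\sum_aw_a\varphi_a$ be a finite sum, where $w_a\ge0$ and each $\varphi_a:C\to\{0,1\}$ depends on at most six entries. Suppose that $Q\le1$ on $C\setminus C_0$. For $\eta>0$, put $\theta=\eta/(4q^{12})$ and $Z=\{z\in C_0:Q(z)\ge1+\eta\}$. Then*
$$|Z|\le e^{-\theta^2m/12}\,|C_0| .$$

**Proof.** We may assume that $Z\neq\emptyset$ and that no $\varphi_a$ is identically zero. Write $\mathbb E_Z$ for the average over $Z$.

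*Step 1: the total weight is bounded.* Given $a$, use Lemma 4 to choose $u\in C_2$ with $\sigma(u)=1$ that vanishes on the columns of the entries read by $\varphi_a$. For each $\tau\in C_1$, adding $\tau\otimes u$ maps $C_0$ bijectively onto the matrices of type $\tau$ and preserves $\varphi_a$. So $\varphi_a$ has the same average on $C\setminus C_0$ as on $C$.

This average is at least $q^{-6}$, because six entries of a uniform element of $C$ are uniform on a subspace of $\mathbb F^6$. Averaging $Q\le1$ over $C\setminus C_0$ gives
$$\sum_aw_a\le q^6. \tag{4}$$

*Step 2: Chang's argument.* For $M\in\mathbb F^{I\times J}$ let
$$\ell_M(z)=\mathrm{Tr}\Big(\sum_{i,j}M_{ij}z_{ij}\Big),\qquad\chi_M(z)=(-1)^{\ell_M(z)},$$
where $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is the trace. Call $M$ *large* if it has at most six non-zero entries and $|\mathbb E_Z\chi_M|\ge\theta$.

Regard the $\ell_M$, for large $M$, as $\mathbb F_2$-linear forms on $C_0$. Choose large matrices $M_1,\dots,M_h$ whose forms are a basis of their span. For uniform $z\in C_0$, the values $\chi_{M_l}(z)$ are independent uniform signs. Let $\xi_l$ be the sign of $\mathbb E_Z\chi_{M_l}$. By Jensen's inequality,
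$$e^{\theta^2h}\le\mathbb E_Z\exp\Big(\theta\sum_{l=1}^h\xi_l\chi_{M_l}\Big)\le\frac{|C_0|}{|Z|}(\cosh\theta)^h\le\frac{|C_0|}{|Z|}\,e^{\theta^2h/2}.$$
Thus $|Z|\le e^{-\theta^2h/2}|C_0|$, and it remains to show that $6h\ge m$.

*Step 3: a shift invisible to the large characters.* Suppose that $6h<m$. Since $\dim C_1=m$, some non-zero $\tau\in C_1$ vanishes on every row in which one of $M_1,\dots,M_h$ has a non-zero entry. For $u\in\ker\sigma$, the matrix $\tau\otimes u$ lies in $C_0$ and all the forms $\ell_{M_l}$ vanish on it. By the choice of the basis,
$$\ell_M(\tau\otimes u)=0\qquad\text{for all large }M\text{ and all }u\in\ker\sigma. \tag{5}$$

Fix $u^*\in C_2$ with $\sigma(u^*)=1$, and let $v=\tau\otimes u^*$. Given a large $M$, Lemma 4 provides $u^M\in C_2$ with $\sigma(u^M)=1$ that vanishes on the non-zero columns of $M$. Then
$$\ell_M(v)=\ell_M\big(\tau\otimes(u^*-u^M)\big)+\ell_M(\tau\otimes u^M)=0,$$
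where the first term vanishes by (5) and the second by the choice of $u^M$. So $\chi_M(v)=1$ for every large $M$.

*Step 4: the contradiction.* Extend $\varphi_a$ to a $0/1$ function of all possible values of the entries it reads. Its Fourier expansion $\sum_M\hat\varphi_a(M)\chi_M$ has at most $q^6$ terms. In each term $|\hat\varphi_a(M)|\le1$, and $M$ has at most six non-zero entries. Hence
$$\mathbb E_Z\big[\varphi_a(z)-\varphi_a(z+v)\big]=\sum_M\hat\varphi_a(M)\,\big(1-\chi_M(v)\big)\,\mathbb E_Z\chi_M\le2\theta q^6,$$
since large $M$ contribute zero and every other $M$ contributes at most $2\theta$.

For $z\in Z$, the matrix $z+v$ has type $\tau\ne0$, so $Q(z+v)\le1$. Together with (4), this gives
$$\eta\le\mathbb E_Z\big[Q(z)-Q(z+v)\big]\le2\theta q^{12}=\eta/2,$$
a contradiction. ∎

Let $\mathcal H$ be the network on the terminals of $\mathcal D^*$ in which every terminal other than $s$ and $t$ is joined to both $s$ and $t$. It is a complete bipartite graph with one side of size two, and hence planar. In its directed version each edge becomes two opposite arcs. The main result follows.

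**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $k$, some polytope $\mathcal D^*$ with $k$ commodities and $O_\varepsilon(k)$ linear constraints has the following properties under splittable routing.*

1. *$OPT_{stat}(\mathcal D^*,c)=OPT_{dyn}(\mathcal D^*,c)$ on every directed or undirected network and for all $c\ge0$.*
2. *On the planar network $\mathcal H$, directed or undirected, every $(2-\varepsilon)$-list for $\mathcal D^*$ has at least $2^{\gamma k}$ members.*
3. *Some set of at most $k$ demands in $\mathcal D^*$ is a $2$-list on every network.*

**Proof.** Choose $q$ so large that $\beta>2-\varepsilon$, and put $\eta=\beta/(2-\varepsilon)-1>0$. The size of the description is given by Lemma 5, and property 1 by Theorem 1.

For property 2, let $z\in C$. Let $c^z$ equal $1$ on the arcs of $\mathcal H$ entering $X_z$ (in the undirected case, on the edges of this cut) and $0$ elsewhere. For every non-empty compact demand set $\mathcal R$,
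$$OPT_{dyn}(\mathcal R,c^z)=\max_{d\in\mathcal R}d[X_z]. \tag{6}$$
The cut gives the lower bound. For the upper bound, $X_z$ is connected at zero cost through $t$, and its complement through $s$. All traffic counted by $d[X_z]$ can therefore share one arc of cost $1$, and all other traffic is free.

By (3), (6) and Lemma 6, $OPT_{dyn}(\mathcal D^*,c^z)$ equals $\beta$ for $z\in C_0$ and is at most $1$ for $z\in C\setminus C_0$.

Let $\mathcal R$ be a $(2-\varepsilon)$-list, and put $Q_d(z)=d[X_z]$ for $d\in\mathcal R$. The first inequality of Definition 2 gives $Q_d\le1$ on $C\setminus C_0$. The second shows that each $z\in C_0$ has $Q_d(z)\ge1+\eta$ for some $d\in\mathcal R$.

Whether a given node of $\mathcal H$ lies in $X_z$ depends on at most three entries of $z$. Whether a given ordered pair contributes to $d[X_z]$ thus depends on at most six, so Lemma 7 applies to every $Q_d$. The resulting sets $Z$ cover $C_0$, whence $|\mathcal R|\ge e^{\theta^2m/12}$. Since $k=\Theta(m)$, property 2 follows.

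For property 3, take the demands $d^T$. If $x$ supports them, Lemma 2 gives $\lambda_\pi\ge1$ for all $\pi\in\mathcal K_0$. Since $\beta<2$, Lemma 1 shows that $2x$ supports $\mathcal D^*$. ∎

## 6 Characterizing exactness in directed networks

### 6.1 A single source

The polytope $\mathcal D^*$ has many sources. With only one source, the sufficient condition of [9] is also necessary.

**Theorem 3** *Let all commodities of $\mathcal D$ have the same source $r$, and let $\mu_v=\max_{d\in\mathcal D}d_v>0$ for each receiver $v$. Then $\mathcal D$ is exact on all directed networks if and only if the receivers have a partition $\mathcal T_1,\dots,\mathcal T_p$ such that:*

1. *for each $h$, the vector equal to $\mu$ on $\mathcal T_h$ and to $0$ elsewhere lies in $\mathcal D$;*
2. *$\sum_h\max_{v\in\mathcal T_h}d_v/\mu_v\le1$ for all $d\in\mathcal D$.*

**Proof.** Sufficiency is the result of [9]. The vectors in condition 1 have disjoint supports, and by condition 2 every demand lies below a convex combination of them, so Lemma 1 applies.

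For necessity, call a set $A$ of receivers *full* if some $d\in\mathcal D$ equals $\mu$ on $A$. Write $d(A)=\sum_{v\in A}d_v$. By compactness there is $0<\zeta<\min_v\mu_v$ such that $d(A)\le\mu(A)-k\zeta$ whenever $d\in\mathcal D$ and $A$ is not full.

We use networks with capacitated *links* from $r$ to intermediate nodes. Each intermediate node is joined by arcs of large capacity to the receivers that have *access* to its link. By the max-flow min-cut theorem, such a network supports $\mathcal D$ exactly when every receiver set $A$ has access to capacity at least $\max_{d\in\mathcal D}d(A)$. Any receiver $v$ not mentioned below gets a private link of capacity $\mu_v$.

Fix $v$, and let $N$ be the set of receivers $a\ne v$ such that $\{a,v\}$ is full. Suppose that $N\cup\{v\}$ is not full. Give each $a\in N$ a link of capacity $\mu_a$, to which $v$ also has access. Give $v$ a private link of capacity $\mu_v-\zeta$. By the choice of $\zeta$, this network supports $\mathcal D$.

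A static routing must send a positive fraction of the demand of $v$ over the link of some $a\in N$. A demand with $d_a=\mu_a$ and $d_v=\mu_v$ then overloads that link, contrary to exactness. So $N\cup\{v\}$ is full. Consequently, "$\{a,v\}$ is full" is an equivalence relation, and its classes $\mathcal T_h$ are full.

Now choose one receiver $v_h$ from each class. Give these receivers a common link of capacity $\zeta$ and private links of capacities $\mu_{v_h}-\zeta$. No two of them form a full set, so this network supports $\mathcal D$. Since $v_h$ has access to capacity exactly $\mu_{v_h}$, a static routing sends the fraction $\zeta/\mu_{v_h}$ of its demand over the common link. Hence $\sum_hd_{v_h}/\mu_{v_h}\le1$ on $\mathcal D$.

The representatives were arbitrary, which proves condition 2. Condition 1 follows, because each class is full and, by condition 2, a demand equal to $\mu$ on one class vanishes on the others. ∎

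In particular, the two Hose cases found in [8] are the only ones.

**Corollary 1** *A single-source Hose polytope $\{d\ge0:\sum_vd_v\le b_r,\ d_v\le b_v\}$ with positive bounds is exact on all directed networks if and only if $b_r\le\min_vb_v$ or $b_r\ge\sum_vb_v$.*

**Proof.** Sufficiency is proved in [8]. For necessity we may assume at least two receivers. Here $\mu_v=\min\{b_v,b_r\}$.

If there is one class, then $\sum_v\mu_v\le b_r$. This forces $\mu_v=b_v$ for all $v$, so $b_r\ge\sum_vb_v$.

If there are several classes and some $\mu_v<b_r$, give $v$ the demand $\mu_v$ and give a receiver in another class a small positive demand. This violates condition 2. Hence $b_v\ge b_r$ for all $v$. ∎

### 6.2 Several sources

Unless $\mathcal P=\mathcal{NP}$, Theorem 3 has no efficiently testable extension to arbitrary polytopes.

**Theorem 4** *It is co$\mathcal{NP}$-hard to decide whether a polytope, given by its vertices, is exact on all directed networks. This holds even if only one pair of vertices has intersecting supports.*

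**Proof.** Regard a 3-SAT formula as a constraint system with $q=2$, and construct its tests in polynomial time. Add a terminal $w$. Let $\mathcal D$ be the convex hull of the demands $d^T$ and of
$$2e_{sw}\qquad\text{and}\qquad e_{st}+e_{sw},$$
where $e_\pi$ is a unit demand on $\pi$. We show that $\mathcal D$ is exact on all directed networks if and only if the formula is unsatisfiable.

Suppose that it is unsatisfiable, and let $x$ support $\mathcal D$. By Lemma 2 there are no light sets, so $\lambda_{st}\ge2$. Also $\lambda_{sw}\ge2$. By Lemma 1, $x$ supports $\mathcal D$ statically.

Now let $z$ be a satisfying assignment. Using arcs of large capacity, make $X_z$ strongly connected, and do the same for the remaining terminals other than $w$. Add a node $a$, arcs $(s,a)$ and $(s,w)$ of capacity $1$, and arcs $(a,t)$, $(a,w)$ and $(t,s)$ of large capacity. This network supports the tests by (3), and it supports the two additional vertices.

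In a static routing, the demand $2e_{sw}$ forces at least half of commodity $(s,w)$ onto the arc $(s,a)$. All of commodity $(s,t)$ uses that arc too. The demand $e_{st}+e_{sw}$ therefore loads it with at least $3/2$, so $\mathcal D$ is not exact on this network. ∎

## 7 An example

The following example explains why Theorem 2 is stated for lists rather than for dominant vectors. Take $N\ge3$ terminals, with all $k=N(N-1)$ ordered pairs as commodities. Let $\mathcal R$ consist of the $N$ unit demands along a directed cycle through the terminals. Let $\mathcal D$ be the convex hull of $\mathcal R$ and of all vectors that spread one unit evenly over $\lfloor(k-N)/2\rfloor$ of the other commodities.

This polytope has $2^{\Omega(k)}$ vertices, and on the complete directed network none of its points dominates another. To see this, use $d\in\mathcal D$ as the capacity vector. Any $d'\in\mathcal D$ has the same total as $d$, so it can be routed only on direct arcs, which forces $d'=d$.

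However, if $x$ supports $\mathcal R$ in any network, then every cut separating two terminals has capacity at least $1$. By Lemma 1 with $p=0$, $x$ supports all of $\mathcal D$ statically. Thus $\mathcal D$ is exact and has exponentially many dominant vertices, but it is equivalent to $N$ scenarios. Theorem 2 rules out any such reduction for $\mathcal D^*$.

## 8 Conclusions

For splittable routing, the two sufficient conditions for tractability listed in [8] are independent. An example in [8] has two dominant vectors and a gap between the static and dynamic optima. Our polytopes have a linear-size description and no gap on any network, yet they need exponentially many cost-independent scenarios even for approximation within $2-\varepsilon$. The construction is asymptotic: one of its codes is chosen at random, and its constants are very large.

Two questions remain. The factor $2$ is tight for our polytopes, but we do not know whether every polytope that is exact on all networks has a polynomial-size $\alpha$-list for some absolute constant $\alpha$. Our static routings also rely on splitting maximum flows, and we do not know whether Theorem 2 has an unsplittable analogue.
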